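# How closely can latent Beta reinforcements approximate a Gaussian hidden Markov model with rare switches?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species sampling priors with latent Beta$(\alpha_t,\beta_t)$ reinforcements, or Beta-GOS priors, have been proposed as substitutes for hidden Markov models. We determine how well they can play this role, as measured by the long-run Kullback–Leibler loss per observation. The data follow a stationary Gaussian hidden Markov model with $k\ge2$ distinct means, known variance and a small switching probability $\varepsilon$. The prior may be tuned to $\varepsilon$. If $\beta_t\ge1$ and the means of the reinforcements converge, as in the recommended specifications, the smallest loss has exact order $\varepsilon^{4/7}$. Without the convergence requirement it is $\varepsilon^{2/3}$, up to a logarithmic factor. Over all generalized Ottawa sequences it is asymptotic to $\frac{k-1}{2}\varepsilon\log(1/\varepsilon)$, and a Beta-GOS with two small constant parameters attains this value. Over all conditionally identically distributed priors it is asymptotic to $\frac12\varepsilon\log(1/\varepsilon)$.

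AMS CLASSIFICATION: Primary 62C10; secondary 62M20, 60G09.

## 1. Introduction

Bayesian nonparametric priors are often used to cluster observations that come in a natural order, such as measurements along a chromosome. Exchangeability is then hard to defend, because neighboring observations tend to share a state. Airoldi, Costa, Bassetti, Leisen and Guindani (2014) addressed this difficulty with the Beta-GOS prior, which generates latent parameters by the rule

$$
\mu_{t+1}\sim G_t,\qquad G_t=W_tG_{t-1}+(1-W_t)\,\delta_{\mu_t},\tag{1}
$$

where the $W_t$ are independent Beta$(\alpha_t,\beta_t)$ variables. They studied the number of clusters and reported experiments in which the model competes well with hidden Markov models (HMMs), although it has no explicit persistence parameter. They left the optimal choice of the Beta laws open.

The Beta-GOS belongs to two larger families. An arbitrary law for $(W_t)$ gives the generalized Ottawa sequences (GOS) of Bassetti et al. (2010). These in turn are conditionally identically distributed (CID) in the sense of Berti et al. (2004), that is, their predictive distributions form a martingale. The CID property underlies much recent work on predictive inference (Berti et al., 2022; Fong et al., 2023), and Battiston and Cappello (2025) have proposed relaxing it.

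In this paper, we ask how much can be gained on HMM data by tuning the Beta parameters, by abandoning the Beta law, and by abandoning rule (1). We use a Gaussian kernel with known variance and a stationary hidden chain with $k\ge2$ states and switching probability $\varepsilon\to0$. With $L=\log(1/\varepsilon)$, the answers are as follows.

| Class of priors | Smallest long-run loss per observation |
|---|---|
| Default Beta-GOS: $\alpha_t=t+\theta-1$, $\beta_t=1$ | bounded away from zero |
| Beta-GOS with $\beta_t\ge1$ and $E[W_t]$ convergent | of exact order $\varepsilon^{4/7}$ |
| Beta-GOS with $\beta_t\ge1$ | between orders $\varepsilon^{2/3}$ and $(\varepsilon L)^{2/3}$ |
| All Beta-GOS, and also all GOS | $(\frac{k-1}{2}+o(1))\,\varepsilon L$ |
| All CID priors | $(\frac12+o(1))\,\varepsilon L$ |

The closest quantitative results that we know come from data compression. With deterministic weights and directly observed symbols, (1) is exponential smoothing. Mattern (2015, 2017) bounds its redundancy from above against piecewise stationary sources, obtaining square-root rates by balancing a tracking cost against a stability cost. Unconstrained codes pay only a logarithmic price per change (Merhav, 1993; Willems, 1996). In our problem both the weights and the symbols are latent, so a lower bound must control the marginal likelihood over all their configurations. We know of no earlier rates for Beta-GOS, GOS or CID mixtures on HMM data.

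Two tools are borrowed. The genealogical description of (1) is a discrete version of the duality between random bridges and coalescents with multiple collisions (Pitman, 1999; Bertoin and Le Gall, 2003). We count its lineages with the drift function familiar from Berestycki et al. (2010). The sum of the logarithms of the predictive masses serves as a potential in the upper bounds of Mattern (2017) and Orseau et al. (2017). We use it for both upper and lower bounds.

Section 2 defines the model and the loss. Section 3 treats the case $\beta_t\ge1$, and Section 4 treats unrestricted reinforcements and CID priors. Section 5 discusses the scope of the results. The proofs are in the Appendices.

## 2. The hierarchical model and its predictive loss

### 2.1 The data

Let $p(\cdot\mid\mu)$ be the Normal$(\mu,1)$ density. Any known variance reduces to this case by scaling. Fix $k\ge2$ distinct means $m_1,\dots,m_k$, and put $f_j=p(\cdot\mid m_j)$. Fix an irreducible Markov generator $\Lambda$ on $\{1,\dots,k\}$ with stationary law $\pi$, normalized by $\sum_i\pi_i\sum_{j\ne i}\Lambda_{ij}=1$.

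Under the true law $P$, the chain $(S_t)$ is stationary with transition matrix $I+\varepsilon\Lambda$. Given the chain, the $Y_t$ are independent with densities $f_{S_t}$. A *switch* occurs at $t$ if $S_t\ne S_{t-1}$, which has probability $\varepsilon$.

Throughout, $c$ and $C$ are positive constants that depend only on $k$, the means and $\Lambda$. All statements hold for $\varepsilon$ below a threshold depending on the same quantities.

### 2.2 The priors

Under a model $Q$, the sequence $(\mu_t)$ follows a prior. Given all latent variables, the $Y_t$ are independent with densities $p(\cdot\mid\mu_t)$. Let $(\mathcal G_t)$ be a filtration of latent variables to which $(\mu_t)$ is adapted, and let $G_t$ be the law of $\mu_{t+1}$ given $\mathcal G_t$. The base measure $G_0$ is non-atomic with full support.

The prior is *CID* if $G_t(A)$ is a martingale for each Borel set $A$. It is a *GOS* if (1) holds conditionally on a random sequence $(W_t)$ in $(0,1]$, whose joint law is arbitrary. In that case we take $\mathcal G_t=\sigma(\mu_u,W_u:u\le t)$ and write

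$$
V_t=1-W_t,\qquad v_t=E[V_t],\qquad r_t=W_1\cdots W_t .
$$

For a Beta-GOS, $v_t=\beta_t/(\alpha_t+\beta_t)$.

Let $P_n$ and $Q_n$ be the two laws of $(Y_1,\dots,Y_n)$. We define

$$
\underline R=\liminf_{n\to\infty}\frac{\mathrm{KL}(P_n\|Q_n)}{n},\qquad
\overline R=\limsup_{n\to\infty}\frac{\mathrm{KL}(P_n\|Q_n)}{n}.
$$

These measure the average excess logarithmic loss of the exact posterior predictive over the true HMM predictive. They are also the growth rates of the expected log Bayes factor in favor of the HMM. Our lower bounds allow the prior to depend on all the true parameters. The priors attaining the rates in the table depend only on $\varepsilon$.

## 3. Predictive behavior of the Beta-GOS

Airoldi et al. (2014) recommend $\alpha_t=t+\theta-1$, $\beta_t=1$ as a default, and $\alpha_t=a$, $\beta_t=1$ for short memory. The following result covers both.

**Proposition 1.**

*(a) For a Beta-GOS with $\beta_t\ge1$ for all $t$ and $v_t\to v\in[0,1]$,*

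$$
\underline R\ge c\,\{v^{4/3}+\min(1,\varepsilon/v)\},
$$

*where the minimum is $1$ if $v=0$.*

*(b) If $\alpha_t=a\ge1$ and $\beta_t=1$, then $\overline R\le C(a^{-4/3}+\varepsilon a)$.*

The two bounds match for $1\le a\le1/\varepsilon$. The smallest loss in this class therefore has order $\varepsilon^{4/7}$, and it is attained at $a=\varepsilon^{-3/7}$. The default prior has $v=0$, so its loss stays bounded away from zero however rare the switches are.

The exponent has a simple heuristic explanation. The prior must preserve some mass $q$ for the states not currently in use. This mass fluctuates with variance about $v^2q$ per step, so preventing its extinction costs about $v^2/q$. The resulting error in the predictive density costs about $q^2$. The best compromise costs $v^{4/3}$. In addition, each switch takes about $1/v$ steps to absorb.

Proposition 1 also bears on elicitation. For constant parameters $(a,b)$, the prior mean of the total number of clusters is $(a+b)/b=1/v$. If $b\ge1$ and this mean is matched to the number of states, the loss does not vanish with $\varepsilon$. The optimal mean has order $\varepsilon^{-3/7}$.

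Although the data are stationary, oscillating parameters do better than convergent ones.

**Proposition 2.**

*(a) Every Beta-GOS with $\beta_t\ge1$ for all $t$ satisfies $\underline R\ge c\,\varepsilon^{2/3}$.*

*(b) Let $\ell=\lceil(\varepsilon L)^{-1/3}\rceil$ and $\beta_t=1$. Let $\alpha_t=\ell$ if $\ell$ divides $t$, and $\alpha_t=\ell^2$ otherwise. Then $\overline R\le C(\varepsilon L)^{2/3}$.*

## 4. Optimal latent reinforcements

### 4.1 Generalized Ottawa sequences

We now allow the weights to be dependent and non-stationary. This includes any hyper-prior on the Beta parameters.

**Proposition 3.**

*(a) Every GOS satisfies $\underline R\ge\frac{k-1}{2}\varepsilon L-C\varepsilon\log L$.*

*(b) The Beta-GOS with $\alpha_t=1/L$ and $\beta_t=\varepsilon/L$ satisfies $\overline R\le\frac{k-1}{2}\varepsilon L+C\varepsilon\log L$.*

Thus no reinforcement process improves on i.i.d. Beta variables to first order. The Beta law in (b) is U-shaped: most weights are almost one, and a fraction of about $\varepsilon$ are almost zero. The ratio $\beta_t/\alpha_t$ acts as a persistence parameter.

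The factor $k-1$ reflects the form of (1). At a switch, the mass of the old state must fall to about $\sqrt\varepsilon$. The rule can achieve this only by shrinking all $k-1$ inactive states together, and each of them must later be restored.

### 4.2 Conditionally identically distributed priors

A different martingale avoids this common shrinkage. Draw $K$ with $Q(K=j)=2^{-j}$, $j\ge1$, and let $H$ be uniform on $K$ independent draws from $G_0$. Start an *active* regime with $Z_1=\mu_1\sim H$. At each later time, independently of the past, an active regime does one of three things:

- with probability $1-\varepsilon$, it keeps its value;
- with probability $\varepsilon^{3/2}$, it is redrawn from $H$;
- with probability $\varepsilon(1-\sqrt\varepsilon)$, it keeps its value and is *frozen* forever.

For $t\ge1$, draw $\mu_{t+1}$ from

$$
G_t=\begin{cases}(1-\sqrt\varepsilon)\,\delta_{Z_t}+\sqrt\varepsilon\,H&\text{if the regime is active},\\ \delta_{Z_t}&\text{if it is frozen}.\end{cases}\tag{2}
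$$

**Proposition 4.**

*(a) Every CID prior satisfies $\underline R\ge\frac12\varepsilon L-C\varepsilon\log L$.*

*(b) The prior (2) is CID and satisfies $\overline R\le\frac12\varepsilon L+C\varepsilon$.*

For two states, a tuned Beta-GOS is therefore first-order optimal among all CID priors. For $k\ge3$, the best GOS loses asymptotically $k-1$ times as much as the best CID prior.

## 5. Concluding remarks

In this setting, changing the Beta parameters improves the loss by a power of $\varepsilon$. Changing the law of the reinforcements brings no further first-order gain, and replacing (1) by another CID rule gains exactly the factor $k-1$.

The results concern logarithmic loss, with $n\to\infty$ taken before $\varepsilon\to0$. They do not bound the accuracy of retrospective cluster assignments, so they do not conflict with the simulations of Airoldi et al. (2014). We have not treated a prior on the kernel variance. The leading constant in Proposition 1 and the logarithmic factor in Proposition 2 also remain open.

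## A. Appendix: Proofs of the lower bounds

Each proof constructs events $\mathcal T_n$, depending on $Y_1,\dots,Y_n$, with $P(\mathcal T_n)\to1$, and applies

$$
\mathrm{KL}(P_n\|Q_n)\ge P(\mathcal T_n)\log\frac1{Q(\mathcal T_n)}-\log2.\tag{3}
$$

We use the Hoeffding–Azuma inequality in the following form. An average of $T$ martingale differences, each with conditional range of length at most one, exceeds $x$ with probability at most $e^{-2Tx^2}$.

Under $P$, the process $(S_t,Y_t)$ is stationary and geometrically mixing. In an interval of length $T$, the probability of a switch at a prescribed time and at no other time is at least $\varepsilon(1-C\varepsilon T)$.

### A.1 Three estimates for a GOS

Fix disjoint open intervals $A_j\ni m_j$. For a tolerance $0<\delta\le1/4$, say that $G$ is *at $j$* if $G(A_j)\ge1-\delta$. Put

$$
\Phi(G)=\prod_{j=1}^kG(A_j),\qquad \varphi(x,v)=xv-1+(1-v)^x .
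$$

For $x\ge1$ and $v\in[0,1]$, the function $\varphi$ is nonnegative, and it is nondecreasing and convex in each variable separately. Moreover,

$$
\varphi(x,v)\ge x^2v^2/16\qquad\text{if }x\ge2,\ xv\le2.\tag{4}
$$

To see this, write $\varphi(x,v)=\int_0^v(v-w)x(x-1)(1-w)^{x-2}dw$. Restrict the integral to $w\le v/2\le1/x$, where $(1-w)^{x-2}\ge e^{-1}$.

**Lemma 5.** *Consider a GOS and times $0\le s<t\le n$.*

*(a) Given $\mathcal G_s$, the probability that for every $j$ some $G_u$, $s<u\le n$, is at $j$ is at most $(2n)^k\Phi(G_s)$.*

*(b) If $G_s$ is at $i$ and $j\ne i$, then*

$$
E[\Phi(G_t)\mathbb I\{G_t\text{ at }j\}\mid\mathcal G_s]\le C\delta^{k-1}\Phi(G_s).
$$

*(c) Suppose that the weights are independent, $y\ge1$, and $\sum_{s<u\le t}\varphi(y,v_u)\ge k+1/(2\delta)$. Then, for every $j$,*

$$
E[\Phi(G_t)\mathbb I\{G_t\text{ at }j\}\mid\mathcal G_s]\le4y\delta\,\Phi(G_s).
$$

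*Proof.* Condition on $\mathcal G_s$ and on all the weights. By (1), each $\mu_u$ with $u>s$ either copies a value with index in $(s,u)$ or is a fresh draw from $G_s$. In the second case call $u$ a *founder*. Given also the copying choices, the founders' values are i.i.d. with law $G_s$, and

$$
G_t=\sum_u w_u\chi_u,\qquad \sum_uw_u=1.
$$

Here $u$ ranges over $0$ and the founders in $(s,t]$, the $w_u$ are fixed, $\chi_0=G_s$, and $\chi_u=\delta_{\mu_u}$ for a founder. We prove (a) and (b) under this conditioning.

(a) Each $j$ with $G_s(A_j)<1/2$ requires a founder with value in $A_j$, and these founders are distinct. A union bound gives $\prod_{j:G_s(A_j)<1/2}nG_s(A_j)\le(2n)^k\Phi(G_s)$.

(b) Expand

$$
\Phi(G_t)=\sum_{u_1,\dots,u_k}\prod_{l=1}^kw_{u_l}\chi_{u_l}(A_l).
$$

A term vanishes if a founder is repeated. Otherwise its mean is $\Phi(G_s)\prod_lw_{u_l}$.

Call $u$ *light* if $w_u\le2\delta$, and let $\sigma$ be the total weight of the light indices. If $G_t$ is at $j$, then $G_t(A_l)\le\delta$ for all $l\ne j$. Since $G_s(A_i)\ge1/2$, the index $0$ is then light. Hence, on this event, a nonzero term has $u_l$ light for every $l\ne j$.

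Fix such a tuple, and let $\mathcal J$ be the set of light founders outside it. Their total weight is at least $\sigma-2(k+1)\delta$. The event that $G_t$ is at $j$ implies

$$
\sum_{u\in\mathcal J}w_u\mathbb I\{\mu_u\in A_i\}\le\delta .
$$

This last event is independent of the term under consideration. By Markov's inequality and the bound $1-e^{-x}\ge x/2$ on $[0,1]$, its probability is at most

$$
e^{1/2}\prod_{u\in\mathcal J}\Big(1-\tfrac12\big(1-e^{-w_u/(2\delta)}\big)\Big)\le Ce^{-\sigma/(8\delta)}.
$$

Summing over tuples gives $C\Phi(G_s)\sigma^{k-1}e^{-\sigma/(8\delta)}\le C\delta^{k-1}\Phi(G_s)$.

(c) Now condition on $\mathcal G_s$ only. Take $M=k+\lfloor1/(2\delta)\rfloor$ conditionally independent draws from $G_t$ and trace them backwards through (1). At step $u$, each lineage selects $\mu_u$ with probability $V_u$. Those that do so merge into a single draw from $G_{u-1}$, and the others are separate draws from $G_{u-1}$. At time $s$ we obtain an exchangeable partition of the $M$ draws, independent of $\mathcal G_s$, whose classes receive i.i.d. values from $G_s$.

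The number of lineages satisfies $X_t=M$ and $X_{u-1}=X_u-(\mathrm{Bin}(X_u,V_u)-1)^+$. Since $X_u$ and $V_u$ are independent, Jensen's inequality gives

$$
E[X_{u-1}]=E[X_u]-E[\varphi(X_u,V_u)]\le E[X_u]-\varphi(E[X_u],v_u).
$$

If $E[X_s]>y$, then all the $E[X_u]$ exceed $y$, and the hypothesis yields the contradiction $E[X_s]\le0$. So $E[X_s]\le y$. By exchangeability, a given draw is alone in its class with probability at most $y/M\le2y\delta$.

Consider the event that draw $l$ lies in $A_l$ for each $l\le k$ and that all remaining draws lie in $A_j$. Its probability is $E[\Phi(G_t)G_t(A_j)^{M-k}\mid\mathcal G_s]$. Fix $l\ne j$, $l\le k$. On this event the first $k$ draws are in different classes and draw $l$ is alone, so the probability is at most $2y\delta\,\Phi(G_s)$. Finally, $(1-\delta)^{M-k}\ge1/2$. ∎

### A.2 From the observations to the predictive measures

Let $h_j(y)=2^{-1/2}-e^{-(y-m_j)^2/2}$. Its range has length one, and its mean under $p(\cdot\mid\mu)$ is

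$$
\bar h_j(\mu)=2^{-1/2}\big(1-e^{-(\mu-m_j)^2/4}\big)\in[0,1).
$$

Fix $\gamma\in(0,1)$ such that $\bar h_j\ge\gamma$ outside $A_j$ for every $j$.

Divide time into $B=\lfloor n/T\rfloor$ consecutive *blocks* of length $T$. For $z\ge1$, set

$$
\delta=\gamma^{-1}\sqrt{8z/T},\tag{5}
$$

and assume $\delta\le1/4$. A block *shows $j$* if the average of $h_j(Y_t)$ over it is at most $\gamma\delta/4$. Under $P$, call a block *clean with label $j$* if $S_t=j$ throughout it and it shows $j$. Given that $S_t=j$ throughout, the block is clean with probability at least $1-e^{-z}$.

A *pattern* of length $N$ is an increasing sequence of blocks $I_1,\dots,I_N$ with labels $j_1,\dots,j_N$. A *timing* of it is a choice of $t_l$ with $t_l+1\in I_l$. To a timed pattern we attach the event $F=\{G_{t_l}\text{ is at }j_l\text{ for all }l\}$.

Given a family $\mathcal P$ of patterns of length $N$ and an integer $D$, let $\mathcal T_n$ be the following event. After the deletion of any $D$ or fewer blocks, the remaining blocks contain

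- a pattern from $\mathcal P$ in which every block shows its label, and
- for each $j$, a block after that pattern which shows $j$.

**Lemma 6.** *We have*

$$
Q(\mathcal T_n)\le2^B(ke^{-z})^D+\binom BN(2k)^N\,\Theta,
$$

*where $\Theta=\max Q(F)$. For a GOS one may instead take $\Theta=(2n)^k\max E[\Phi(G_{t_N})\mathbb I_F]$. The maxima run over all timed patterns from $\mathcal P$.*

*Proof.* Under $Q$, the mean of $h_j(Y_t)$ given $\mathcal G_{t-1}$ and the earlier observations is $\int\bar h_j\,dG_{t-1}$. Call a block *misleading* if, for some $j$, the average of $\int\bar h_j\,dG_{t-1}-h_j(Y_t)$ over it exceeds $\gamma\delta/4$. Given the past, this has probability at most $ke^{-z}$. So the first term bounds the probability that at least $D$ blocks are misleading.

If a block shows $j$ and is not misleading, the average of $G_{t-1}(A_j^c)$ over it is at most $\delta/2$. Then $G_{t-1}$ is at $j$ for at least half of its times $t$.

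Suppose that $\mathcal T_n$ occurs and fewer than $D$ blocks are misleading, and delete those blocks. Let $F'$ be the intersection of $F$ with the event of Lemma 5(a) for $s=t_N$. For some pattern in $\mathcal P$, a fraction at least $2^{-N}$ of the timings satisfy $F'$. For a fixed pattern, this has probability at most $2^N\max Q(F')$ by Markov's inequality. There are at most $\binom BNk^N$ patterns. To finish, use either $F'\subset F$ or Lemma 5(a). ∎

### A.3 Proof of Propositions 3(a) and 4(a)

Take $T=\lceil1/(\varepsilon L)\rceil$, $z=L^3$ and $D=\lceil n\varepsilon/L\rceil$. Then $B\le n\varepsilon L$ and $\delta\le C\varepsilon^{1/2}L^2$. Let $\mathcal P$ consist of the patterns of length $N=\lfloor n\varepsilon(1-C_1/L)\rfloor$ whose consecutive labels differ, where $C_1$ is a large constant.

We first check that $P(\mathcal T_n)\to1$. Call a block *good* if it contains exactly one switch and its two neighbors are clean and contain none. This has probability at least

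$$
\varepsilon T(1-C\varepsilon T)(1-2e^{-z})\ge\varepsilon T(1-C/L).
$$

Distinct good blocks produce distinct changes in the sequence of labels of the clean blocks. By the ergodic theorem, with probability tending to one, this sequence has at least $n\varepsilon(1-C/L)$ changes within the first $(1-1/L)B$ blocks. Deleting a block removes at most two changes, so a pattern from $\mathcal P$ survives any $D$ deletions if $C_1$ is large. Also, with probability tending to one, the last $B/L$ blocks contain at least $cn\varepsilon>D$ clean blocks of each label.

The first term in Lemma 6 is at most $e^{-kn\varepsilon L}$. In the second, $\binom BN(2k)^N\le(2ekB/N)^N\le(CL)^N$. For a GOS, iterating Lemma 5(b) gives

$$
\Theta\le(2n)^k(C\delta^{k-1})^{N-1}.
$$

By (3),

$$
\underline R\ge\varepsilon\Big(1-\frac{C_1}{L}\Big)\Big(\frac{k-1}{2}L-C\log L\Big),
$$

which proves Proposition 3(a).

For a CID prior, suppose that $G_s$ is at $i\ne j$. The martingale property gives $Q(G_t\text{ at }j\mid\mathcal G_s)\le\delta/(1-\delta)\le2\delta$. Hence $\Theta\le(2\delta)^{N-1}$, and Proposition 4(a) follows in the same way. ∎

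### A.4 Proof of Propositions 1(a) and 2(a)

We need one lemma for large reinforcements and one for small reinforcements. In both, $c_*$ is a sufficiently small constant.

**Lemma 7.** *There is a constant $C_*\ge2$ with the following property. Consider a GOS with independent weights, and let $\varepsilon T\le c_*$ and $2\le y\le\sqrt T/C_*$. Call a block fast if the sum of $\varphi(y,v_t)$ over it is at least $\sqrt T$. Along any sequence of $n$ for which at least a quarter of the blocks are fast,*

$$
\liminf n^{-1}\mathrm{KL}(P_n\|Q_n)\ge1/T.
$$

*Proof.* Put $\eta=\min_j\pi_j/32\le1/64$, $D=\lceil\eta B\rceil$ and $N=\lfloor B/32\rfloor$. Take $c_*<\eta/2$, and fix $z$ so large that $e^{-z}<\eta/2$ and $2(ke^{-z})^\eta\le e^{-1}$. Let $\mathcal P$ consist of the patterns of length $N$ with a fast block strictly between any two consecutive members.

Under $P$, a block fails to be clean with probability at most $\varepsilon T+e^{-z}<\eta$. So, with probability tending to one, at most $\eta B$ blocks are not clean, and the last $B/8$ blocks include more than $D$ clean blocks of each label. After any $D$ deletions, at least

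$$
B/8-2\eta B-O(1)\ge3B/32-O(1)
$$

of the first $7B/8$ blocks are clean, undeleted and immediately preceded by a fast block. Keeping every second one yields a pattern in $\mathcal P$. Thus $P(\mathcal T_n)\to1$.

For large $C_*$, (5) gives $\delta\le1/4$ and $k+1/(2\delta)\le\sqrt T$. By Lemma 5(c), $\Theta\le(2n)^k(4y\delta)^{N-1}$, where $4y\delta\le4\sqrt{8z}/(\gamma C_*)$. If $C_*$ is large enough, Lemma 6 gives $Q(\mathcal T_n)\le e^{-B+o(n)}$. Now apply (3). ∎

**Lemma 8.** *Consider a Beta-GOS with $\beta_t\ge1$, and an integer $\ell$ with $\varepsilon^{-1/4}\le\ell\le c_*/\varepsilon$. Divide time into windows of length $3\ell$. Call a window slow if $v_t\le c_0/\ell$ throughout it, where $c_0=\gamma/32$. Along any sequence of $n$ for which at least half of the windows are slow,*

$$
\liminf n^{-1}\mathrm{KL}(P_n\|Q_n)\ge c\,\varepsilon\ell.
$$

*Proof.* Call a window *broken* if, for some $i$, the average of $h_i(Y_t)$ over its last third exceeds the average over its first third by more than $\gamma/2$.

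Since $\beta_t\ge1$, for each integer $d\ge1$ we have

$$
E[V_t^d]=\prod_{l=0}^{d-1}\frac{\beta_t+l}{\alpha_t+\beta_t+l}\le d!\,v_t^d .
$$

In a slow window, therefore, $E[e^{\ell V_t/(2c_0)}]\le2$. The sum of the $V_t$ over the window exceeds $\gamma/4$ with probability at most $8^\ell e^{-4\ell}\le e^{-\ell}$.

If this sum is at most $\gamma/4$, the conditional means $\int\bar h_i\,dG_{t-1}$ vary by at most $\gamma/4$ within the window. To be broken, the window then needs a martingale average exceeding $\gamma/8$ in one of its outer thirds. So under $Q$, given the past, a slow window is broken with probability at most

$$
e^{-\ell}+2ke^{-\ell\gamma^2/32}\le e^{-c_1\ell}
$$

for a constant $c_1>0$.

Under $P$, suppose that a window has a single switch, located in its middle third. It is then broken with probability at least $1-2e^{-\ell\gamma^2/8}$. Hence every window is broken with probability at least $\varepsilon\ell/2$.

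Let $B'$ be the number of slow windows, and let $\mathcal T_n$ be the event that at least $N=\lceil B'\varepsilon\ell/3\rceil$ of them are broken. Geometric mixing and Chebyshev's inequality give $P(\mathcal T_n)\to1$. Since $\ell\ge\varepsilon^{-1/4}$,

$$
Q(\mathcal T_n)\le\binom{B'}{N}e^{-c_1\ell N}\le\Big(\frac{3e}{\varepsilon\ell}e^{-c_1\ell}\Big)^N\le e^{-c_1\ell N/2}.
$$

Finally, $N\ge cn\varepsilon$ for large $n$, and (3) applies. ∎

*Proof of Proposition 1(a).* Suppose first that $v\ge\varepsilon^{3/7}$, so that $v^{4/3}$ is the larger of the two terms. Put $\lambda=v/2$, $y=2\lambda^{-2/3}$ and $T=\lceil C_*^2y^2\rceil$. Then $\varepsilon T\le C\varepsilon^{3/7}\le c_*$. For large $t$, (4) gives $\varphi(y,v_t)\ge\varphi(y,\lambda)\ge1/(2y)$. Since $T/(2y)\ge\sqrt T$, all but finitely many blocks are fast. Lemma 7 gives $\underline R\ge cv^{4/3}$.

If $v<\varepsilon^{3/7}$, the other term is the larger. Take $\ell=\lfloor\min\{c_0/(2v),c_*/\varepsilon\}\rfloor$. All but finitely many windows are slow, and Lemma 8 gives $\underline R\ge c\min(1,\varepsilon/v)$. ∎

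*Proof of Proposition 2(a).* Take $\ell=\lceil\varepsilon^{-1/3}\rceil$. Along those $n$ for which at least half of the windows are slow, Lemma 8 gives the result.

For the other $n$, take $y=2\ell/c_0$ and $T=3C_2\ell^2$, with $C_2$ a large integer. Each block consists of $C_2\ell$ windows. Since more than half of all windows are not slow, a fraction at least $1/3-o(1)$ of the blocks have at least a quarter of their windows not slow. By (4), each such window contains a time with $\varphi(y,v_t)\ge1/4$.

Choose $C_2$ so that $C_2\ell/16\ge\sqrt T$ and $y\le\sqrt T/C_*$. These blocks are then fast, and $\varepsilon T\le C\varepsilon^{1/3}\le c_*$. Lemma 7 gives the lower bound $1/T\ge c\varepsilon^{2/3}$. ∎

## B. Appendix: Proofs of the upper bounds

Each proof constructs a joint law $\tilde P$ of the latent variables and the data whose data marginal is $P$. Its divergence from the joint law under $Q$ bounds $\mathrm{KL}(P_n\|Q_n)$ from above.

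### B.1 A change of measure for the Beta-GOS

The first lemma shows that a small proportion of wrong latent labels has only a quadratic cost.

**Lemma 9.** *For every state $i$ and probability vector $\nu$, there are densities $\tilde f_1,\dots,\tilde f_k$ such that*

$$
\sum_j\nu_j\tilde f_j=f_i,\qquad\sum_j\nu_j\mathrm{KL}(\tilde f_j\|f_j)\le C(1-\nu_i)^2 .
$$

*Proof.* Put $x=1-\nu_i$ and $C_3=\max_{i,j,l}\int f_jf_l/f_i\in[1,\infty)$. If $x>1/(4C_3)$, take $\tilde f_j=f_i$ for all $j$.

Otherwise let $\Omega=\{2\sum_{l\ne i}\nu_lf_l\le f_i\}$. By Markov's inequality, $\int_{\Omega^c}f_j\le2C_3x\le1/2$. For $j\ne i$, let $\tilde f_j$ be $f_j$ conditioned on $\Omega$. Then $\tilde f_j\le2f_j\mathbb I_\Omega$ and $\mathrm{KL}(\tilde f_j\|f_j)\le Cx$.

The function $\tilde f_i=(f_i-\sum_{j\ne i}\nu_j\tilde f_j)/\nu_i$ is a density, and $\tilde f_i-f_i=\nu_i^{-1}\sum_{j\ne i}\nu_j(f_i-\tilde f_j)$. Hence $\mathrm{KL}(\tilde f_i\|f_i)\le\int(\tilde f_i-f_i)^2/f_i\le Cx^2$. ∎

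To define $\tilde P$, fix a small $\eta>0$ and draw $S$ from its true law. For $t\le k$, draw $W_t$ from its prior conditioned on $[1/4,1/2]$, draw $\mu_t=\mu_t^*$ from $G_0$ conditioned on $(m_t-\eta,m_t+\eta)$, and draw $Y_t$ from $f_{S_t}$. No further atoms will be created. For $t\ge k$ write $g_{t,j}=G_t(\{\mu_j^*\})$, so that $\sum_jg_{t,j}=1-r_t$.

For $t>k$, proceed as follows.

1. Draw $W_t$ from its prior conditioned on an interval $O_t$, which may depend on $S_1,\dots,S_t$.
2. Draw a label $J_t$ from a probability vector $\nu_t$, which may depend on the past, $S_t$ and $W_t$. Set $\mu_t=\mu^*_{J_t}$.
3. Draw $Y_t$ from the density $\tilde f_{J_t}$ that Lemma 9 provides for $i=S_t$ and $\nu=\nu_t$.

Given $S$ and the past, $Y_t$ has density $f_{S_t}$. So the data have law $P$.

We compare $\nu_t$ with the probability vector

$$
\nu^0_{t,j}=\frac{W_tg_{t-1,j}+V_t}{\Sigma_t},\qquad \Sigma_t=W_t(1-r_{t-1})+kV_t .
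$$

With $i=S_t$ and $q_t=1-g_{t-1,i}$, we have

$$
\nu^0_{t,i}\ge\frac{1-W_tq_t}{1+(k-1)V_t}\ge\frac{V_t}{k},\qquad 1-\nu^0_{t,i}\le q_t+kV_t.\tag{6}
$$

Put $\psi(w)=-\log\{w^{k-1}(1+(k-1)(1-w))\}$. The inequalities $\log(1+x)\ge x-x^2/2$ and $x-x^2/2\le1-e^{-x}\le x$, valid for $x\ge0$, give

$$
\psi(w)\le\min\{(k-1)\log(1/w),\ C\log^2(1/w)\}.\tag{7}
$$

Define the cost of step $t$ by

$$
\Gamma_t=-\log Q(W_t\in O_t)+\psi(W_t)+\mathrm{KL}(\nu_t\|\nu^0_t)+C(1-\nu_{t,S_t})^2 .
$$

**Lemma 10.** *If $r_t\to0$ almost surely under $\tilde P$, then*

$$
\overline R\le\limsup_n\frac1n\sum_{t=k+1}^n\tilde E[\Gamma_t]+C\eta .
$$

*If $(S_t)_{k<t\le n}$ is also a function of $(W_t,\mu_t)_{t\le n}$ for every $n$, then $\varepsilon L-C\varepsilon$ may be subtracted from the right side.*

*Proof.* Let $\Xi=(W_t,\mu_t,Y_t)_{t\le n}$. Then

$$
\mathrm{KL}(P_n\|Q_n)\le\mathrm{KL}(\tilde P_\Xi\|Q_\Xi)=\tilde E\,[\mathrm{KL}(\tilde P_{\Xi\mid S}\|Q_\Xi)]-I(S;\Xi).
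$$

The mutual information $I(S;\Xi)$ is nonnegative. Under the additional hypothesis it is at least the entropy of $(S_t)_{k<t\le n}$, and hence at least $(n-k)(\varepsilon L-C\varepsilon)$.

We expand the conditional divergence by the chain rule, noting that under $Q$ the variables $W_t$ and $\mu_t$ are independent given the past. The first $k$ steps contribute a finite amount that does not depend on $n$. At a later step, the weight contributes $-\log Q(W_t\in O_t)$. The observation contributes at most $C(1-\nu_{t,S_t})^2+C\eta$, by Lemma 9 and the bound

$$
|\log f_j(y)-\log p(y\mid\mu_j^*)|\le C\eta(1+|y|).\tag{8}
$$

The label contributes the mean of $\mathrm{KL}(\nu_t\|\nu_t^0)+\log(\nu^0_{t,J_t}/g_{t-1,J_t})$. Now $\nu^0_{t,J_t}=g_{t,J_t}/\Sigma_t$, and every unselected mass is multiplied by $W_t$. Therefore

$$
\log\frac{\nu^0_{t,J_t}}{g_{t-1,J_t}}=\sum_j\log\frac{g_{t,j}}{g_{t-1,j}}-\log(W_t^{k-1}\Sigma_t).
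$$

The first term telescopes, and its sum over $t$ is bounded above by a constant. Since $\Sigma_t\ge(1-r_{t-1})(1+(k-1)V_t)$ and $r_{t-1}\le1/2$, the second term is at most $\psi(W_t)+2r_{t-1}$. Finally, $\tilde E[r_t]\to0$. ∎

In the next three proofs, $W_t\le1/2$ infinitely often almost surely, so $r_t\to0$. The estimates do not depend on $\eta$, which we let tend to zero. We count time $k+1$ as a switch.

### B.2 Proof of Proposition 1(b)

Take $O_t=(0,1)$ and

$$
\nu_t=(1-\rho_t)\nu_t^0+\rho_t\delta_{S_t},\qquad\rho_t=\min(1,2\sqrt{q_t}).
$$

Put $\lambda=1/a$. The variables $\log(1/W_t)$ are i.i.d. exponential with mean $\lambda$, and they are independent of $S$. Thus $\tilde E[V_t]\ge\lambda/2$, $\tilde E[V_t^d]\le d!\lambda^d$ and $\tilde E[\psi(W_t)]\le C\lambda^2$.

If $q_t<1/4$, bounding the divergence by the $\chi^2$ divergence and using (6) gives

$$
\mathrm{KL}(\nu_t\|\nu^0_t)\le\rho_t^2\,\frac{1-\nu^0_{t,S_t}}{\nu^0_{t,S_t}}\le Cq_t(q_t+V_t).
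$$

If $q_t\ge1/4$, then $J_t=S_t$ and $g_{t,S_t}=1-W_tq_t$. By (6), the divergence is at most $\log(2k)+\omega(g_{t,S_t})$, where $\omega(x)=\max\{0,-\log(2x)\}$. In both cases,

$$
\Gamma_t\le\psi(W_t)+C(q_t^2+V_t^2)+\omega(g_{t,S_t})\mathbb I\{q_t\ge1/4\}.\tag{9}
$$

We first bound the average of $q_t^2$. Write $1-g_{t,S_t}=q_t+\Delta_t$, where $\Delta_t=V_t(\mathbb I\{J_t\ne S_t\}-q_t)$. Let $\tilde E_t$ denote expectation given $S$ and the steps before $t$. Given also $W_t$, the probability that $J_t\ne S_t$ is at most $(1-\rho_t)q_t+kV_t$. Since $\rho_t\ge\sqrt{q_t}$,

$$
\tilde E_t[\Delta_t]\le-\tfrac12\lambda q_t^{3/2}+C\lambda^2,\qquad \tilde E_t[\Delta_t^2]\le C\lambda^2(q_t+\lambda).
$$

For $x>0$ and $x'\ge0$,

$$
x'^{3/2}-x^{3/2}-\tfrac32\sqrt x\,(x'-x)=(\sqrt{x'}-\sqrt x)^2\big(\sqrt{x'}+\tfrac12\sqrt x\big)\le\frac{(x'-x)^2}{\sqrt x}.
$$

Apply this to $U(q)=a(q+\lambda)^{3/2}$, and then use Young's inequality:

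$$
\tilde E_t[U(q_t+\Delta_t)]-U(q_t)\le-\tfrac34q_t^2+C\lambda\sqrt{q_t+\lambda}\le-\tfrac12q_t^2+C\lambda^{4/3}.
$$

We have $0\le U\le3a$, and $q_{t+1}=q_t+\Delta_t$ unless there is a switch at $t+1$. Summing over $t$ gives

$$
\limsup_n\frac1n\sum_{t=k+1}^n\tilde E[q_t^2]\le C(\lambda^{4/3}+\varepsilon a).\tag{10}
$$

It remains to bound the last term of (9). Call $s\ge k$ a *restart* if $s=k$, or $V_s>1/4$, or $S_{s+1}\ne S_s$. If $q_t\ge1/4$ and $s$ is the last restart before $t$, then

$$
g_{t,S_t}\ge\min\{1/2,\ 1-W_{s+1}\cdots W_t\}.
$$

This follows by induction over the steps $u\in(s,t]$, during which the state is constant. If $q_u\ge1/4$, the mass outside the current state is multiplied by $W_u$. If $q_u<1/4$, then $u<t$ and $V_u\le1/4$, so the current state keeps mass at least $9/16$.

The total contribution following a restart $s$ is thus at most $\sum_{l\ge1}\omega(1-W_{s+1}\cdots W_{s+l})$. This sum is independent of the event that $s$ is a restart. The partial sums of the $\log(1/W_u)$ form a Poisson process of rate $a$, so its mean is

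$$
a\int_0^\infty\omega(1-e^{-x})\,dx\le Ca.
$$

A time $s>k$ is a restart with probability at most $\varepsilon+(3/4)^a$. The last term of (9) therefore contributes at most $C(\varepsilon a+a^{-4/3})$ per step. Together with (10) and Lemma 10, this proves the claim. ∎

### B.3 Proof of Proposition 2(b)

Take $\nu_t=\delta_{S_t}$ at all times. Call $t$ *recent* if there is a switch in $(t-\ell,t]$. Let $O_t=(0,\ell^{-2}]$ at recent multiples of $\ell$, and $O_t=(0,1)$ otherwise.

Recent multiples of $\ell$ have expected frequency at most $\varepsilon$. At each of them, $-\log Q(W_t\in O_t)=2\ell\log\ell$, and $\psi(W_t)$ has mean at most $C\log\ell$. At all other times $\psi(W_t)$ has mean at most $k/\alpha_t$. The average of $1/\alpha_t$ over a period is at most $2\ell^{-2}$.

Recent times have expected frequency at most $\varepsilon\ell$. At these times, (6) bounds $\mathrm{KL}(\nu_t\|\nu^0_t)$ by $\log(k/V_t)$. Its mean is at most $C\log\ell$, because $E[\log(1/V_t)]\le1+\log\alpha_t$ under the prior and the conditioning only increases $V_t$.

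If $t$ is not recent, a weight of at most $\ell^{-2}$ has occurred since the last switch, so $q_t\le\ell^{-2}$. Then (6) gives $\mathrm{KL}(\nu_t\|\nu^0_t)\le2\ell^{-2}+kV_t$, where $V_t$ has mean at most $1/\alpha_t$.

Lemma 10 yields $\overline R\le C(\ell^{-2}+\varepsilon\ell\log\ell)\le C(\varepsilon L)^{2/3}$. ∎

### B.4 Proof of Proposition 3(b)

Let $a=1/L$ and $b=\varepsilon/L$. By log-convexity of the Gamma function, the Beta$(a,b)$ density is at least $\frac{ab}{a+b}w^{a-1}(1-w)^{b-1}$. Hence

$$
Q(V_t\le\varepsilon^2)\ge\frac{\varepsilon^{2b}}{1+\varepsilon}\ge e^{-3\varepsilon},\qquad
Q\big(\tfrac12\sqrt\varepsilon\le W_t\le\sqrt\varepsilon\big)\ge\frac b4\,\varepsilon^{a/2}\ge\frac{\varepsilon}{7L}.
$$

At a switch, take $O_t=[\frac12\sqrt\varepsilon,\sqrt\varepsilon]$ and $\nu_t=\delta_{S_t}$. By (6) and (7),

$$
\Gamma_t\le L+\log L+\tfrac{k-1}{2}L+C .
$$

At other times, take $O_t=[1-\varepsilon^2,1)$ and $\nu_t=\nu_t^0$. If $s$ is the time of the last switch, then $q_t\le\sqrt\varepsilon+\varepsilon^2(t-s)$. Every state is left with probability at least $c\varepsilon$ per step, so $\tilde E[(t-s)^2]\le C\varepsilon^{-2}$. By (6) and (7), these times contribute at most $C\varepsilon$ per step.

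The weights reveal the switch times, and the labels at those times reveal the new states. The second part of Lemma 10 therefore gives

$$
\overline R\le\varepsilon\Big(L+\log L+\frac{k-1}{2}L\Big)-\varepsilon L+C\varepsilon,
$$

which is the claim. ∎

### B.5 Proof of Proposition 4(b)

Let $\mathcal G_0$ be trivial. For $t\ge1$, let $\mathcal G_t$ be generated by $H$ and by the regime and the $\mu_u$ up to time $t$. Then $E[G_1]=G_0$. If the regime is frozen at $t$, then $G_{t+1}=G_t$. If it is active, then

$$
E[G_{t+1}\mid\mathcal G_t]=(1-\varepsilon)G_t+\varepsilon^{3/2}H+\varepsilon(1-\sqrt\varepsilon)\delta_{Z_t}=G_t .
$$

So the prior is CID.

Now integrate out the $\mu_t$. Under $\tilde P$, take $K=k$, and draw the $j$th atom $\mu_j^*$ from $G_0$ conditioned on $(m_j-\eta,m_j+\eta)$. Draw $(S,Y)$ from $P$, keep the regime active forever, and set $Z_t=\mu^*_{S_{t+1}}$. The atoms and the first step contribute a finite divergence.

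Under $Q$, an active regime moves to a given different atom with probability $\varepsilon^{3/2}/k$. It remains active at the same atom with probability at least $1-\varepsilon$. Each transition therefore contributes at most

$$
\sum_i\pi_i\sum_{j\ne i}\varepsilon\Lambda_{ij}\log\frac{k\Lambda_{ij}}{\sqrt\varepsilon}-\log(1-\varepsilon)\le\tfrac12\varepsilon L+C\varepsilon .
$$

By (8) and the $\chi^2$ bound, an observation in state $i$ contributes at most

$$
\mathrm{KL}\Big(f_i\,\Big\|\,(1-\sqrt\varepsilon)f_i+\frac{\sqrt\varepsilon}{k}\sum_jf_j\Big)+C\eta\le C\varepsilon+C\eta .
$$

Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎
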